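\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[ruled,vlined,algo2e]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage[text={440pt,610pt},centering]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\KL}{D_{\mathrm{KL}}^\perp}
\newcommand{\hK}{\widehat K}
\newcommand{\tK}{\widetilde K}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\EMTP}{\ensuremath{\mathrm{EMTP}_2}}

\title[Likelihood-Optimal Sparsification]{Likelihood-Optimal Sparsification of
Laplacian-Constrained Gaussian and H\"usler--Reiss Graphical Models}
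\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Laplacian-constrained Gaussian graphical models, and in H\"usler--Reiss
models under extremal total positivity, the precision matrix is the Laplacian
of a weighted graph. A dense estimate on $d$ variables can therefore be
replaced by a reweighted subgraph with $\eta(d-1)$ edges. Echave-Sustaeta
Rodr\'iguez, Abiad and R\"ottger bound the resulting loss in log-likelihood by
a Kullback--Leibler term of about $2(d-1)/\eta$, plus a data residual of order
$\eta^{-1/2}$ in trace norm. We determine the optimal size of the first term.
Backward elimination of edges loses at most $(d-1)/(4\eta-8)$ on every input
when $\eta>2$, and on the complete graph every method loses at least
$(d-1)/(4\eta-2)-\log d$. For trees we find the worst case exactly. We also
construct an unbiased spectral sparsifier whose leading constant is
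arbitrarily close to the optimal $1/4$, and whose residual on any fixed test
covariance has root mean square of order $\eta^{-1}$ in Frobenius norm. This
order is optimal as well.
\end{abstract}

\maketitle

\section{Introduction}

A graphical model describes the dependence among $d$ variables by a graph, and
it is easiest to interpret when that graph has few edges. In the
\emph{Laplacian-constrained Gaussian graphical model} (LCGGM), and in the
\emph{H\"usler--Reiss graphical model} under extremal total positivity
(\EMTP) \citep{REZ}, the parameter is a weighted graph Laplacian. Its
unpenalized estimate tends to be dense. This raises the question of how much
likelihood must be given up to meet a budget of $\eta(d-1)$ edges.

\citet{EARb} address this question with the spectral sparsifier of
\citet{BSS} (BSS). Their main theorem splits the change in log-likelihood into
a Kullback--Leibler (KL) term and a data residual, and bounds both through the
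spectral error $\varepsilon\approx2/\sqrt\eta$. For large $\eta$ the two bounds
are about $2(d-1)/\eta$ and $2R(T)/\sqrt\eta$. Here $R(T)$ is a trace-norm
distance between the fitted covariance and the covariance $T$ used for
evaluation.

In this paper we improve both terms by choosing the sparsifier with the
likelihood in view. The worst-case KL term per variable is
$1/(4\eta)+O(\eta^{-2})$ as $d\to\infty$ (Theorems~\ref{thm:main}
and~\ref{thm:lower}). The upper bound is attained by deleting one edge at a
time and refitting, which leaves no residual on the training data. A
randomized variant comes arbitrarily close to the constant $1/4$ and remains a
spectral approximation. Its residual on held-out data has mean zero and order
$1/\eta$, with the Frobenius norm in place of the trace norm
(Theorem~\ref{thm:random}).

The constant $1/4$ comes from a property of graphs. After whitening, every
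edge is a rank-one matrix. Roughly speaking, we show that at least half of the
squared norm of these matrices lies, on average, in a space spanned by $d$
matrices attached to the vertices. A deletion that preserves the weighted
degrees does not pay for this half.

\subsection*{Related work.}
The likelihood decomposition is due to \citet{EARa} in the full-rank case and
to \citet{EARb} for Laplacians. Even with the accuracy
$\varepsilon\approx\sqrt{2/\eta}$ of a Ramanujan graph, the latter bound on the
KL term would be about $(d-1)/\eta$. The best earlier bound that we know comes
from D-optimal design \citep{Nik,SX}. Sampling $m=\eta(d-1)$ edges by leverage
scores preserves the whitened trace and multiplies the determinant by
$\prod_{i=0}^{d-2}(1-i/m)$ in expectation. Some sample therefore has KL term at
most $(d-1)\psi(\eta)$, where
\begin{equation}\label{eq:psi}
\psi(\eta):=1+(\eta-1)\log(1-1/\eta)=\frac1{2\eta}+\frac1{6\eta^2}+\cdots.
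\end{equation}
Our bound is smaller for all $\eta\ge4$, and asymptotically half as large.
Leverage-score sampling for determinants is also studied by \citet{DPPR}.

Backward elimination is a classical method of covariance selection
\citep{Wer}; what is new here is its worst-case analysis. Comparing effective
resistances with inverse degrees through Foster's theorem is an idea used by
\citet{NP} for uniform spanning trees. The randomized construction borrows
barrier potentials from BSS. It also borrows bounded multiplicative updates in
a subspace from discrepancy methods \citep{RR,JRT,LWZ}, which already give
degree-preserving sparsifiers of linear size. That preserving degrees reduces
variance was exploited by \citet{Chu}, and our Lemma~\ref{lem:sample} is in the
spirit of the sub-isotropic rounding of \citet{Ban}. The KL lower bound is a
weighted form of the spanning tree bound of \citet{McKay}. We derive it from an
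inequality of \citet{CS}, who used their theory to reprove McKay's result.

\section{Preliminaries}

\subsection{Graphs, Laplacians, and Sparsification}
Throughout, $d\ge2$, $r:=d-1$, and $P$ is the orthogonal projector of $\RR^d$
onto $\one^\perp$. For a pair $e=\{v,v'\}$ let $b_e=\mathbf e_v-\mathbf e_{v'}$.
A \emph{Laplacian} is a matrix $K=\sum_{e\in E(K)}c_eb_eb_e^\top$ with weights
$c_e>0$. It is \emph{connected} if it has rank $r$. We write $K^+$ for its
pseudoinverse, $K^{+/2}$ for $(K^+)^{1/2}$, and $\Det K$ for its determinant on
$\one^\perp$. A \emph{reweighted subgraph} of $K$ is a connected Laplacian $K'$
with $E(K')\subseteq E(K)$. The edge budget is an integer $m\ge r$, and
$\eta:=m/r$. Matrices carry the inner product $\langle A,B\rangle=\tr(A^\top B)$.
The Frobenius, operator and trace norms are $\|\cdot\|_\Fr$, $\|\cdot\|_\op$
and $\|\cdot\|_*$.

\subsection{Laplacian-Constrained Gaussian Graphical Models}
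The LCGGM with connected Laplacian $K$ is the centered Gaussian law on
$\one^\perp$ with covariance $K^+$. A \emph{covariance} will mean a matrix
$T\succeq0$ with $T\one=0$. The normalized log-likelihood and the KL divergence
are given by
\[
\ell(K;T)=\log\Det K-\tr(KT),\qquad
2\KL(K\|K')=\tr(K'K^+)-r-\log\frac{\Det K'}{\Det K}.
\]
For connected Laplacians $\hK,\tK$, these definitions give the identity of
\citet{EARb},
\begin{equation}\label{eq:bregman}
\ell(\tK;T)-\ell(\hK;T)=-2\KL(\hK\|\tK)-\xi(T),\qquad
\xi(T):=\tr\bigl((\tK-\hK)(T-\hK^+)\bigr).
\end{equation}
Put
\[
R(T):=\|\hK^{1/2}(T-\hK^+)\hK^{1/2}\|_*,\qquad
R_\Fr(T):=\|\hK^{1/2}(T-\hK^+)\hK^{1/2}\|_\Fr .
\]
Then $R_\Fr(T)\le R(T)$, and their ratio can be as large as $\sqrt r$.
Theorem~3.1 of \citet{EARb} states that if $0<\varepsilon<1$ and
$(1-\varepsilon)\hK\preceq\tK\preceq(1+\varepsilon)\hK$, then
\begin{equation}\label{eq:old}
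-\frac{r\varepsilon^2}{2(1-\varepsilon)}-\varepsilon R(T)
\le\ell(\tK;T)-\ell(\hK;T)\le\varepsilon R(T).
\end{equation}
With $m>r$ edges, BSS supplies $\varepsilon=2\sqrt\eta/(\eta+1)$.

A \emph{data summary} is a covariance $D$ with $b_e^\top Db_e>0$ for all pairs
$e$. Fix a connected graph. As a function of nonnegative weights on its edges,
$\ell(\cdot\,;D)$ is strictly concave where finite and has compact superlevel
sets. It thus has a unique maximizer, which we call the \emph{fit} on that
graph. The fit on the complete graph is the maximum likelihood estimator
(MLE). Every connected Laplacian $\hK$ is the MLE for $D=\hK^+$.

\subsection{H\"usler--Reiss Graphical Models}
An \EMTP{} H\"usler--Reiss model is parameterized by a connected Laplacian
$\Theta$, with variogram $\Gamma_e=b_e^\top\Theta^+b_e$. Given an empirical
variogram $\overline\Gamma$, the surrogate MLE $\widehat\Theta$ of \citet{REZ}
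maximizes $\ell(\Theta;\overline\Sigma)$ over connected Laplacians, where
$\overline\Sigma=-\frac12P\overline\Gamma P$.

\section{Laplacian-Constrained Gaussian Graphical Models}\label{sec:lcggm}

\subsection{Theory}
We begin with the training data. In Algorithm~\ref{alg}, the matrix $H$ is the
negative Hessian of $\ell$ with respect to relative changes of the edge
weights. It is positive definite because the matrices $b_eb_e^\top$ are
linearly independent. The algorithm thus removes the edge with the smallest
Wald statistic. We show in Lemma~\ref{lem:delete} that this never disconnects
the graph.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{Backward elimination.}\label{alg}
\KwIn{Data summary $D$; edge budget $m\ge d-1$.}
\KwOut{Connected Laplacian $\tK$ with at most $m$ edges.}
$K\gets$ the MLE $\hK$ for $D$\;
\While{$|E(K)|>m$}{
$H_{ef}\gets c_ec_f(b_e^\top K^+b_f)^2$ for $e,f\in E(K)$\;
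choose $e^*\in E(K)$ maximizing $(H^{-1})_{ee}$\;
$K\gets$ the fit on $E(K)\setminus\{e^*\}$\;}
\Return $\tK\gets K$\;
\end{algorithm2e}

\begin{theorem}\label{thm:main}
Let $\hK$ be the MLE for a data summary $D$, and let $\eta>2$.
Algorithm~\ref{alg} returns a reweighted subgraph $\tK$ of $\hK$ with at most
$\eta(d-1)$ edges and
\begin{equation}\label{eq:main}
\ell(\hK;D)-\ell(\tK;D)=2\KL(\hK\|\tK)\le\frac{d-1}{4\eta-8}.
\end{equation}
For every $\eta>1$, the equality holds and the loss is also at most
$(d-1)\psi(\eta)$.
\end{theorem}

Taking $D=\hK^+$ shows that the KL bound applies to every connected Laplacian,
with no condition on its weights, degrees or spectrum.

For a held-out covariance $T$, the residual in \eqref{eq:bregman} need not
vanish. The next theorem controls it with a sparsifier whose distribution
does not depend on $T$.

\begin{theorem}\label{thm:random}
Let $\hK$ be a connected Laplacian and $\gamma\in(0,1]$, and suppose that
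$\varepsilon:=100/(\gamma\sqrt\eta)\le1/2$. There is a random reweighted
subgraph $\tK$ of $\hK$, with at most $\eta(d-1)$ edges and the same diagonal
as $\hK$, such that $\EE\tK=\hK$ and, almost surely,
\begin{equation}\label{eq:as}
2\KL(\hK\|\tK)\le(1+\gamma)\frac{d-1}{4\eta},\qquad
(1-\varepsilon)\hK\preceq\tK\preceq(1+\varepsilon)\hK .
\end{equation}
Moreover, for every fixed covariance $T$,
\begin{equation}\label{eq:var}
\EE\,\xi(T)=0,\qquad
\bigl(\EE\,\xi(T)^2\bigr)^{1/2}\le\frac{100}{\gamma\eta}\,R_\Fr(T).
\end{equation}
\end{theorem}

In particular, the expected loss is at most $(1+\gamma)(d-1)/(4\eta)$ for
\emph{every} $T$, however poorly $\hK$ fits it. By Chebyshev's inequality,
for each $T$ and $p\in(0,1)$ we have, with probability at least $1-p$,
\[
-(1+\gamma)\frac{d-1}{4\eta}-\frac{100R_\Fr(T)}{\gamma\eta\sqrt p}
\le\ell(\tK;T)-\ell(\hK;T)\le\frac{100R_\Fr(T)}{\gamma\eta\sqrt p}.
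\]
This is our counterpart of \eqref{eq:old}. The spectral bound in
\eqref{eq:as} also gives $|\xi(T)|\le\varepsilon R(T)$ for all $T$ at once.
That uniform bound has the same order in $\eta$ as the one from BSS, but a
larger constant.

\subsection{Optimality}
The constant $1/4$ cannot be lowered, and the order $1/\eta$ in
\eqref{eq:var} cannot be improved.

\begin{theorem}\label{thm:lower}
Let $\eta>1$.
\begin{enumerate}
\item[(a)] Let $\hK=P$, the Laplacian of the complete graph with weights
$1/d$. Every connected Laplacian $\tK$ with at most $\eta(d-1)$ edges satisfies
\[
2\KL(\hK\|\tK)\ge\frac{d-1}{4\eta-2}-\log d .
\]
\item[(b)] For infinitely many $d$ there is a connected Laplacian $\hK$ with the
following property. For every random reweighted subgraph with at most
$\eta(d-1)$ edges, some fixed covariance $T$ has $R_\Fr(T)=1$ and
$(\EE\,\xi(T)^2)^{1/2}\ge1/\lceil4\eta\rceil$.
\end{enumerate}
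\end{theorem}

Fix a tolerance $\theta>0$, and consider the smallest budget that guarantees a
KL term of at most $\theta(d-1)$ for all inputs. By Theorems~\ref{thm:main}
and~\ref{thm:lower}, as $d\to\infty$ this budget lies between
\[
\Bigl(\frac1{4\theta}+\frac12-o(1)\Bigr)d
\qquad\text{and}\qquad
\Bigl(\frac1{4\theta}+2+o(1)\Bigr)d .
\]
For small $\theta$, the bound \eqref{eq:old} with BSS asks for about
$2d/\theta$ edges.

The smallest budget, $\eta=1$, is the tree approximation problem of
\citet{CL}. Here the complete graph is exactly the worst input.

\begin{proposition}\label{prop:tree}
Every connected Laplacian $\hK$ has a reweighted spanning tree $\tK$ with
\[
2\KL(\hK\|\tK)\le(d-1)\log2-\log d.
\]
For $\hK=P$, no weighted tree achieves a smaller value.
\end{proposition}

\section{H\"usler--Reiss Graphical Models}\label{sec:hr}

The surrogate likelihood is the LCGGM likelihood at $\overline\Sigma$, and all
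our sparsifiers are connected Laplacians. They therefore stay in the \EMTP{}
class and keep their guarantees.

\begin{corollary}\label{cor:hr}
Suppose that $\overline\Sigma$ is a data summary.
\begin{enumerate}
\item[(a)] For $\eta>2$, Algorithm~\ref{alg} with $D=\overline\Sigma$ returns an
\EMTP{} precision matrix $\widetilde\Theta$ with at most $\eta(d-1)$ edges and
\[
0\le\ell(\widehat\Theta;\overline\Sigma)-\ell(\widetilde\Theta;\overline\Sigma)
\le\frac{d-1}{4\eta-8}.
\]
\item[(b)] For $\gamma,\varepsilon$ as in Theorem~\ref{thm:random}, there is a
random \EMTP{} precision matrix with at most $\eta(d-1)$ edges and mean
$\widehat\Theta$. Almost surely, its surrogate loss is at most
$(1+\gamma)(d-1)/(4\eta)$, and its variogram satisfies
$\widehat\Gamma_e/(1+\varepsilon)\le\widetilde\Gamma_e\le
\widehat\Gamma_e/(1-\varepsilon)$ for all pairs $e$.
\end{enumerate}
\end{corollary}

\section{Discussion}

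We have located the worst-case trade-off between KL divergence and sparsity
for Laplacian precision matrices to within $3/2$ edges per vertex. Backward
elimination attains it with explicit constants. The constants in
Theorem~\ref{thm:random} are not optimized, and that result is informative
only for large $\eta$. For H\"usler--Reiss models, our bounds concern the
surrogate likelihood, as does \eqref{eq:old}.

Two questions remain open. The first is the coefficient of $\eta^{-2}$ in the
worst-case loss per variable, which our bounds place between $1/8$ and $1/2$.
The second is whether the constant $1/4$ can be combined with a spectral error
as small as that of BSS.

\appendix

\section{Proofs}

\subsection{Edge-Deletion Lemmas}

Let $\omega(t):=\sum_{k\ge2}t^k/k$ for $0\le t<1$, so that
$\omega(t)\le t^2/(2(1-t))$. A symmetric matrix $A$ has
$|\tr A^k|\le\|A\|_\Fr^k$ for $k\ge2$. Hence
\begin{equation}\label{eq:logdet}
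-\log\det(I-A)-\tr A\le\omega(\|A\|_\Fr)\qquad\text{if }\|A\|_\Fr<1 .
\end{equation}

For a connected Laplacian $K$ with weights $c_e$, define
\[
A_e:=c_eK^{+/2}b_eb_e^\top K^{+/2},\qquad a_e:=\tr A_e=\|A_e\|_\Fr,\qquad
q_v:=\frac{K^{1/2}\mathbf e_v}{\sqrt{K_{vv}}},\qquad Q_v:=q_vq_v^\top .
\]
The $q_v$ are unit vectors. Since $\sum_eA_e=P$, we have Foster's identity
$\sum_ea_e=r$. Let $\mathcal U$ be the span of $Q_1,\dots,Q_d$. Let $A_e^\perp$
be the component of $A_e$ orthogonal to $\mathcal U$, and put
$w_e:=\|A_e^\perp\|_\Fr$. For $y\in\RR^{E(K)}$ write
\[
L_y:=\sum_ey_ec_eb_eb_e^\top,\qquad A(y):=\sum_ey_eA_e=K^{+/2}L_yK^{+/2}.
\]
We have $\langle A(y),Q_v\rangle=(L_y)_{vv}/K_{vv}$, and so
\begin{equation}\label{eq:perp}
A(y)=\sum_ey_eA_e^\perp\qquad\text{whenever $L_y$ has zero diagonal.}
\end{equation}
Vectors indexed by a subset $J$ of the edges are extended by zero. We write
$w(J)=\sum_{e\in J}w_e$, and likewise for other vectors.

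The first lemma is the source of the constant $1/4$.

\begin{lemma}\label{lem:foster}
For every connected Laplacian and every $0<\tau\le2/11$,
\[
\sum_e\min(\tau,w_e)\le(d-2)\Bigl(\frac1{\sqrt2}+\frac\tau5\Bigr)+\frac{\tau d}2 .
\]
\end{lemma}

\begin{proof}
For an edge $e=\{v,v'\}$ put
\[
\alpha=c_e/K_{vv},\qquad\beta=c_e/K_{v'v'},\qquad g=\sqrt{\alpha\beta}\le1,
\qquad z_e=2a_e-\alpha-\beta .
\]
The ratios $c_e/K_{vv}$ sum to one at each vertex $v$. Foster's identity
therefore gives
\begin{equation}\label{eq:zsum}
\sum_ez_e=2(d-1)-d=d-2 .
\end{equation}
Direct computation shows that $\langle A_e,Q_v\rangle=\alpha$,
$\langle A_e,Q_{v'}\rangle=\beta$ and $q_v^\top q_{v'}=-g$. Thus
$\alpha,\beta\le a_e$. Since $\|Q_v+Q_{v'}\|_\op=1+g$, we also have
$\alpha+\beta\le(1+g)a_e$. It follows that
\begin{equation}\label{eq:zlow}
z_e\ge|\alpha-\beta|,\qquad
z_e\ge(\alpha+\beta)\frac{1-g}{1+g}\ge\frac{2g(1-g)}{1+g}.
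\end{equation}
Furthermore,
\begin{equation}\label{eq:wup}
\begin{split}
w_e^2&\le\|A_e-\alpha Q_v-\beta Q_{v'}\|_\Fr^2=a_e^2-\alpha^2-\beta^2+2g^4\\
&=\tfrac12z_e^2-(a_e-\alpha-\beta)^2-\tfrac12(\alpha-\beta)^2+2g^4
\le\tfrac12z_e^2+2g^4 .
\end{split}
\end{equation}

The edges with $\min(\alpha,\beta)>1/2$ form a matching, so together they
contribute at most $\tau d/2$. By \eqref{eq:zsum} and $z_e\ge0$, it suffices to
prove $\min(\tau,w_e)\le z_e(1/\sqrt2+\tau/5)$ for every other edge. This is
clear if $z_e\ge\sqrt2\tau$.

Suppose then that $z_e<\sqrt2\tau$, so that $z_e<4/15$. The first inequality in
\eqref{eq:zlow} gives $g^2\le\frac12(\frac12+\frac4{15})<\frac49$. The second
gives $(5g-1)(3g-2)>0$. Hence $g<1/5$, and a further use of the second
inequality yields $g\le3z_e/4$. By \eqref{eq:wup},
\[
w_e\le\frac{z_e}{\sqrt2}\Bigl(1+\frac{81}{64}z_e^2\Bigr)^{1/2}
\le\frac{z_e}{\sqrt2}\Bigl(1+\frac{81}{64}\tau^2\Bigr)
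\le z_e\Bigl(\frac1{\sqrt2}+\frac\tau5\Bigr),
\]
where the last step uses $\tau\le2/11$.
\end{proof}

The next lemma finds, in any large subspace, a random direction that deletes
an edge and has small second moments. We identify a vector $\pi$ with the
corresponding diagonal matrix.

\begin{lemma}\label{lem:sample}
Let $J$ be a finite set, let $\pi\in(0,\infty)^J$, and let
$\mathcal S\subseteq\RR^J$ be a subspace of dimension $\nu\ge1$. There is a
finitely supported random vector $y\in\mathcal S$ with
\[
\max_ey_e=\|y\|_\infty=1,\qquad
\EE\,yy^\top\preceq\frac{\pi(J)}{\nu^2}\,\pi^{-1}.
\]
In particular, $\EE\,y^\top Gy\le\pi(J)^2/\nu^2$ for every $G\succeq0$ with
$G_{ee}\le\pi_e^2$ for all $e$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\pi^{1/2}\mathcal S$. The columns
$p_e$ of $\pi^{-1/2}\Pi$ lie in $\mathcal S$. By Cauchy--Schwarz,
\[
\sigma:=\sum_e\|p_e\|_\infty^2\ge\sum_e\frac{\Pi_{ee}^2}{\pi_e}
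\ge\frac{\nu^2}{\pi(J)} .
\]
Pick $e$ with probability $\|p_e\|_\infty^2/\sigma$ and set
$y=\pm p_e/\|p_e\|_\infty$, with the sign chosen so that some entry is $+1$.
Then $\EE\,yy^\top=\sigma^{-1}\pi^{-1/2}\Pi\pi^{-1/2}\preceq\sigma^{-1}\pi^{-1}$.
Taking the inner product with $G$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:delete}
Let $K$ be a connected Laplacian with $j=xr$ edges, where $x>1$, and let $e^*$
be chosen as in Algorithm~\ref{alg}. Then $K$ has a reweighted subgraph $K'$
with $e^*\notin E(K')$ and $2\KL(K\|K')\le\omega(1/x)$. If $x>2$, it also
satisfies
\[
2\KL(K\|K')\le\frac1{4(x-2)^2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (the deletion).}
We have $\|A(y)\|_\Fr^2=y^\top Hy$. Put
\[
\lambda:=\min\{\|A(y)\|_\Fr:\|y\|_\infty=1\}>0 .
\]
Coordinate vectors show that $\lambda\le\min_ea_e\le1/x<1$. Under the single
constraint $|y_e|=1$, the minimum of $y^\top Hy$ is $1/(H^{-1})_{ee}$. Hence
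$\lambda^2\ge1/(H^{-1})_{e^*e^*}$. The vector with entries
$y_f=(H^{-1})_{fe^*}/(H^{-1})_{e^*e^*}$ attains this value. It has $y_{e^*}=1$,
and it has $|y_f|\le1$ because $H^{-1}\succ0$ has its largest diagonal entry
at $e^*$. So it is a minimizer.

Let $K':=K-L_y=K^{1/2}(I-A(y))K^{1/2}$. Its weights $c_e(1-y_e)$ are
nonnegative and vanish at $e^*$. It is connected because $\lambda<1$. By
\eqref{eq:logdet},
\[
2\KL(K\|K')\le\omega(\lambda)\le\omega(1/x).
\]
For $2<x\le11/2$ we have $x^2-7x+8\le0$, and therefore
\[
\omega(1/x)\le\frac1{2x(x-1)}\le\frac1{4(x-2)^2}.
\]
From now on let $x>11/2$, so that $\lambda<2/11$ and $d>2$.

\emph{Step 2 (preserving the degrees).}
Let $J=\{e:w_e<\lambda\}$. We claim that $\lambda(|J|-d)\le w(J)$, and may
assume $|J|>d$. The vectors $y\in\RR^J$ for which $L_y$ has zero diagonal form a
subspace of dimension at least $|J|-d$. Apply Lemma~\ref{lem:sample} to it,
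with $G_{ef}=\langle A_e^\perp,A_f^\perp\rangle$ and $\pi_e=w_e+\zeta$ for
some $\zeta>0$. By \eqref{eq:perp}, we obtain $\lambda\le\pi(J)/(|J|-d)$.
Letting $\zeta\downarrow0$ proves the claim.

Adding $\lambda(j-|J|)$ to both sides gives
$\lambda(j-d)\le\sum_e\min(\lambda,w_e)$. Lemma~\ref{lem:foster} with
$\tau=\lambda$ now yields
\[
\frac1{\sqrt2\,\lambda}\ge\frac{j-3d/2}{d-2}-\frac15
=\frac{j-3}{r-1}-\frac{17}{10}\ge x-\frac{17}{10},
\]
where the last step uses $j\ge3r$.

\emph{Step 3 (higher-order terms).}
Since $\lambda<2/11$ and $11/27<3\sqrt2/10$,
\[
\omega(\lambda)\le\frac{\lambda^2}2\Bigl(1+\frac{2\lambda}{3(1-\lambda)}\Bigr)
\le\frac{\lambda^2}2\Bigl(1+\frac{22}{27}\lambda\Bigr)
\le\frac12\Bigl(\frac1\lambda-\frac{11}{27}\Bigr)^{-2}
\le\frac1{4(x-2)^2}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:lcggm}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K$ be a fit. The derivative of $\ell(\cdot\,;D)$ in each positive weight
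vanishes, so $b_e^\top(K^+-D)b_e=0$ for $e\in E(K)$. By \eqref{eq:bregman},
\begin{equation}\label{eq:kkt}
\ell(K;D)-\ell(K';D)=2\KL(K\|K')
\qquad\text{for every reweighted subgraph $K'$ of $K$.}
\end{equation}
Consider an iteration that starts with $j>m$ edges. The Laplacian $K'$ of
Lemma~\ref{lem:delete} is feasible for the refit. The refit therefore exists,
and by \eqref{eq:kkt} it loses at most $2\KL(K\|K')$. The values of $j$ in
different iterations are distinct. For $\eta>2$, the total loss is thus at most
\[
\sum_{j>m}\frac{r^2}{4(j-2r)^2}\le\frac{r^2}{4(m-2r)}=\frac r{4\eta-8}.
\]
For $\eta>1$ it is at most
$\sum_{j>m}\omega(r/j)\le r\int_\eta^\infty\omega(1/x)\,dx=r\psi(\eta)$.
Finally, \eqref{eq:kkt} with $K=\hK$ and $K'=\tK$ gives the equality in
\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $\delta=\gamma/50$ and $u_0=\varepsilon/2=1/(\delta\sqrt\eta)$. The
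hypothesis says that $\eta\ge16/\delta^2$. In this proof, determinants,
inverses and the identity $I$ refer to operators on $\one^\perp$.

\emph{Step 1 (the potential).}
For a connected Laplacian $K$ let $M=\hK^{+/2}K\hK^{+/2}$ and $Z=M-I$. For
$u>\|Z\|_\op$ define
\[
\Phi(K,u)=\tr Z-\log\det M+\frac1\eta\Bigl[2r\Bigl(\frac u{u_0}-1\Bigr)
-\sum_\pm\log\det\frac{uI\pm Z}{u_0}\Bigr].
\]
This tends to infinity at both ends of the range of $u$, so
$\Phi(K):=\min_u\Phi(K,u)$ exists. The first two terms add up to
$2\KL(\hK\|K)$. The bracket is at least $2r(t-1-\log t)\ge0$, where $t=u/u_0$.
Consequently $\Phi(\hK)=0$ and $\Phi(K)\ge2\KL(\hK\|K)$. Since $1-\log2>1/4$,
we also have
\begin{equation}\label{eq:inv}
\Phi(K)\le\frac r{2\eta}\quad\Longrightarrow\quad
\|Z\|_\op<2u_0=\varepsilon\le\frac12 .
\end{equation}
At a minimizing $u$, the matrices $W_\pm:=(uI\pm Z)^{-1}\succ0$ satisfy
$\tr(W_++W_-)=2r/u_0$.

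\emph{Step 2 (a random direction).}
Suppose that $K$ has $j>m$ edges and $\Phi(K)\le r/(2\eta)$, and fix a
minimizing $u$. Let $J=\{e:w_e<\delta\}$. Lemma~\ref{lem:foster} gives
$\sum_e\min(\delta,w_e)\le(1/\sqrt2+2\delta)r\le r$. Hence
\[
w(J)\le(1/\sqrt2+2\delta)r\le r,\qquad j-|J|\le r/\delta\le\delta j .
\]
Write $M_e=c_e\hK^{+/2}b_eb_e^\top\hK^{+/2}$ and $M_y=\sum_ey_eM_e$. For $e\in J$
and $y\in\RR^J$ define
\begin{align*}
\pi_e&=w_e+\eta^{-1/2}\tr\bigl((W_++W_-)M_e\bigr)>0,\\
\mathcal Q(y)&=\Bigl\|\sum_ey_eA_e^\perp\Bigr\|_\Fr^2
+\frac1\eta\sum_\pm\bigl\|W_\pm^{1/2}M_yW_\pm^{1/2}\bigr\|_\Fr^2 .
\end{align*}
As $M_e$ has rank one, the diagonal entries of the quadratic form $\mathcal Q$
are $w_e^2+\eta^{-1}\sum_\pm(\tr W_\pm M_e)^2\le\pi_e^2$. By \eqref{eq:inv},
$\sum_eM_e=M\preceq\frac32I$, and so
\[
\pi(J)\le w(J)+\frac{3r}{u_0\sqrt\eta}\le(1/\sqrt2+5\delta)r .
\]

Consider the linear map
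$\mathcal A:x\mapsto\sum_{e\in J}x_e\pi_e^{-1/2}A_e^\perp$ on $\RR^J$. Its
squared singular values sum to $\sum_{e\in J}w_e^2/\pi_e\le r$, so at most
$\delta j$ of them exceed $r/(\delta j)$. Hence there is a subspace
$\mathcal V\subseteq\RR^J$, of codimension at most $\delta j$, on which
$\mathcal A$ has squared norm at most $r/(\delta j)$.

Let $\mathcal S$ be the space of $y\in\RR^J$ such that
\[
L_y\text{ has zero diagonal},\qquad\pi^{1/2}y\in\mathcal V,\qquad
\frac{\partial}{\partial s}\Phi(K+sL_y,u)\Big|_{s=0}=0 .
\]
Its dimension is $\nu\ge j-2\delta j-d-1\ge(1-3\delta)j$. The random vector of
Lemma~\ref{lem:sample} satisfies
\[
\EE\,\mathcal Q(y)\le\mu:=\Bigl(\frac{1+5\sqrt2\,\delta}{1-3\delta}\Bigr)^2
\frac{r^2}{2j^2}.
\]
By Markov's inequality, the event $\mathcal Q(y)\le(1+\delta)\mu$ has
probability at least $\delta/(1+\delta)$. From now on, $y$ is drawn
conditionally on this event.

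\emph{Step 3 (the effect of one move).}
For $0\le\delta\le1/50$,
\[
\frac{1+\delta}{1-\delta}\Bigl(\frac{1+5\sqrt2\,\delta}{1-3\delta}\Bigr)^2
\le1+30\delta,
\]
because the left side is convex and the inequality holds at both endpoints.
In particular $\mathcal Q(y)\le\eta^{-2}$. By \eqref{eq:perp}, the first term of
$\mathcal Q(y)$ equals $\|A(y)\|_\Fr^2=\|M^{-1/2}M_yM^{-1/2}\|_\Fr^2$. So each of
the three matrices $M^{-1/2}M_yM^{-1/2}$ and $W_\pm^{1/2}M_yW_\pm^{1/2}$ has
Frobenius norm at most $\eta^{-1/2}\le\delta$.

For $|s|\le1$, it follows that $K+sL_y$ is a reweighted subgraph of $K$ for
which $u$ is still admissible. Apply \eqref{eq:logdet} to the three
log-determinants in $\Phi$. The terms linear in $s$ cancel by the definition
of $\mathcal S$, which leaves
\begin{equation}\label{eq:step}
\Phi(K+sL_y)\le\Phi(K)+\frac{s^2\mathcal Q(y)}{2(1-\delta)}
\le\Phi(K)+(1+30\delta)\frac{s^2r^2}{4j^2}.
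\end{equation}

Next fix $T$, and let $X=T-\hK^+$ and $B=K^{1/2}XK^{1/2}$. Since
$K\preceq\frac32\hK$, we have $\|B\|_\Fr^2=\tr(KXKX)\le\frac94R_\Fr(T)^2$. With
$\Pi_{\mathcal V}$ the orthogonal projector onto $\mathcal V$,
\[
\tr(L_yX)=\langle A(y),B\rangle
=\langle\pi^{1/2}y,\Pi_{\mathcal V}\mathcal A^*B\rangle .
\]
Conditioning multiplies second moments by at most $(1+\delta)/\delta$, and
$\pi(J)/\nu^2\le r/j^2$. Lemma~\ref{lem:sample} therefore gives
\begin{equation}\label{eq:stepvar}
\EE\bigl[(\tr L_yX)^2\bigr]
\le\frac{1+\delta}\delta\cdot\frac r{j^2}\cdot\frac r{\delta j}\,\|B\|_\Fr^2
\le V_j:=\frac{3r^2}{\delta^2j^3}R_\Fr(T)^2 .
\end{equation}

\emph{Step 4 (the process).}
Start from $K=\hK$. While $K$ has more than $m$ edges, perform a \emph{round}
consisting of trials $t=1,2,\dots$. In trial $t$, draw $y$ as in Step~2 for the
current $K$, and put $h_t=2/(t+4/\delta)<1$. Independently of $y$, choose
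\[
s=-1\ \text{ with probability }\frac{h_t}{1+h_t},\qquad
s=h_t\ \text{ otherwise},
\]
and replace $K$ by $K+sL_y$. If $s=h_t$, the edge set is unchanged. If $s=-1$,
at least one edge disappears and the round ends. Since $\sum_th_t=\infty$,
every round ends almost surely. Let $\tK$ be the final Laplacian. No move
changes the diagonal.

Within a round, the values of $s^2$ sum to at most $1+\sum_th_t^2\le1+\delta$.
Different rounds start with different edge counts $j>m$. By \eqref{eq:step}
and induction on the trials, at all times
\[
\Phi(K)\le(1+\delta)(1+30\delta)\sum_{j>m}\frac{r^2}{4j^2}
\le(1+\gamma)\frac r{4\eta}\le\frac r{2\eta}.
\]
Thus Step~2 always applies, and Step~1 gives \eqref{eq:as}.

Given the past and $y$, the multiplier $s$ has mean zero. The successive
Laplacians therefore form a martingale, which is bounded by \eqref{eq:inv}.
Hence $\EE\tK=\hK$ and $\EE\,\xi(T)=0$. The conditional second moment of $s$ is
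$h_t$, at most twice the probability that the trial ends its round. For each
$j$, at most one trial that starts with $j$ edges ends a round. Orthogonality
of martingale increments and \eqref{eq:stepvar} now give
\[
\EE\,\xi(T)^2\le2\sum_{j>m}V_j\le\frac{3R_\Fr(T)^2}{\delta^2\eta^2}
\le\Bigl(\frac{100R_\Fr(T)}{\gamma\eta}\Bigr)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We use Theorem~1.1 of \citet{CS}, which reads as follows. For every graph
with $k$ edges and every $\rho\in[0,1)$, there is a positive definite matrix
$\Sigma$, indexed by the vertices, with unit diagonal, entry $\rho$ on every
edge, and $\det\Sigma\ge(1-\rho^2)^k$.

Apply this to the graph of $\tK$, and let $\Sigma_0$ be the compression of
$\Sigma$ to $\one^\perp$. Fischer's inequality gives
$\det\Sigma\le(\one^\top\Sigma\one/d)\det\Sigma_0\le d\det\Sigma_0$. Moreover
$\tr(\tK\Sigma_0)=(1-\rho)\tr\tK$. The positive definite operator
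$N=\Sigma_0^{1/2}\tK\Sigma_0^{1/2}/(1-\rho)$ on $\one^\perp$ satisfies
$\log\det N\le\tr N-r$. Rearranging,
\[
2\KL(P\|\tK)=\tr\tK-r-\log\Det\tK
\ge r\bigl[\eta\log(1-\rho^2)-\log(1-\rho)\bigr]-\log d .
\]
Take $\rho=1/(2\eta-1)$, so that $\eta=(1+\rho)/(2\rho)$. The bracket becomes
\[
\sum_{i\ge1}\frac{\rho^{2i-1}}{2i(2i-1)}\ge\frac\rho2=\frac1{4\eta-2}.
\]

(b) Let $k=\lceil4\eta\rceil$. Let $\hK$ be the unit-weight Laplacian of a chain
of $k$-cliques, in which consecutive cliques share one cut vertex. It has
$j=kr/2\ge2\eta r$ edges. A unit current between the ends of an edge stays in
the clique of that edge. Hence $b_e^\top\hK^+b_f$ equals $b_e^\top b_f/k$ if $e$
and $f$ lie in the same clique, and zero otherwise.

Write $\tK=\hK-L_y$, with the notation of the previous subsection for $K=\hK$.
Summing over the cliques $C$, and then keeping only off-diagonal entries, we
obtain
\[
\|A(y)\|_\Fr^2=\frac1{k^2}\sum_C\Bigl\|\sum_{e\in E(C)}y_eb_eb_e^\top\Bigr\|_\Fr^2
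\ge\frac{2}{k^2}\sum_ey_e^2\ge\frac j{k^2}.
\]
The last step holds because $y_e=1$ on the deleted edges, of which there are
at least $j/2$. Let $B_1,\dots,B_j$ be an orthonormal basis of the span of the
$A_e$. Some $B_i$ has $\EE\langle A(y),B_i\rangle^2\ge k^{-2}$. The matrix
$T=\hK^{+/2}(P+B_i)\hK^{+/2}$ is a covariance, since $\|B_i\|_\op\le1$. It has
$R_\Fr(T)=1$ and $\xi(T)=-\langle A(y),B_i\rangle$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let $c_e$ be the weights of $\hK$ and $\rho_e=b_e^\top\hK^+b_e$, so that
$a_e=c_e\rho_e$. Write $\kappa(c)=\sum_U\prod_{e\in U}c_e$, summed over the
spanning trees $U$ of $E(\hK)$. By the matrix-tree theorem,
$\kappa(c)=\Det(\hK)/d$. If $\tK$ has weights $\widetilde c_e$ on $U$, then
\[
2\KL(\hK\|\tK)=\log\kappa(c)
+\sum_{e\in U}\bigl(\widetilde c_e\rho_e-1-\log\widetilde c_e\bigr).
\]
The minimum over the weights is attained at $\widetilde c_e=1/\rho_e$ and equals
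$\log(\kappa(c)\prod_{e\in U}\rho_e)$. The Laplacian with weights $a_e$ has
trace $2r$ by Foster's identity. As in \citet{Gri}, the inequality of
arithmetic and geometric means for its eigenvalues gives $\kappa(a)\le2^r/d$.
Therefore
\[
\kappa(c)\min_U\prod_{e\in U}\rho_e\le\sum_U\prod_{e\in U}c_e\rho_e
=\kappa(a)\le\frac{2^r}d .
\]
For $\hK=P$ we have $\kappa(c)=1/d$ and $\rho_e=2$, so the minimum over the
weights is $r\log2-\log d$ for every tree.
\end{proof}

\subsection{Proofs for Section~\ref{sec:hr}}

\begin{proof}[Proof of Corollary~\ref{cor:hr}]
Part (a) is Theorem~\ref{thm:main} with $D=\overline\Sigma$. For (b), apply
Theorem~\ref{thm:random} to $\widehat\Theta$. By \eqref{eq:kkt}, the surrogate
loss equals the KL term in \eqref{eq:as}. As in Theorem~4.1 of \citet{EARb},
inverting the spectral bound on $\one^\perp$ and evaluating at $b_e$ gives the
variogram bounds.
\end{proof}

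\end{document}
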